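\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\mb}{\mathbf{m}}

\begin{document}

\title{\textbf{Superpolynomial minimax lower bounds for scattering coefficients in high-noise multi-reference alignment}}
\author{Claude}
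\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirn and Little showed that the energy of the wavelet coefficients of a signal at frequency $\lambda$ can be estimated from polynomially many noisy, randomly translated copies. We study how far this extends to other nonlinearities. We take the worst case over signals of at most unit energy on a fixed interval, and let $\lambda\to\infty$ with the noise level a fixed positive power of $\lambda$. For the $\Lb^1$ norm, which is the first order scattering coefficient, no estimator using polynomially many samples has asymptotically smaller risk than a constant. This holds for a fixed smooth translation distribution and any distribution of dilation factors in $[\frac12,\frac32]$, even if both are known. For Schwartz wavelets and no dilations, polynomially many samples determine the $\Lb^p$ norm, up to a constant factor and an additive error $\lambda^{-2}$, if and only if $p$ is an even integer. In that setting $\lambda^{O(\log\lambda)}$ samples suffice for every $p$, and the order of this exponent is sharp for $p=\infty$. The main construction is a pair of unit energy signals whose autocorrelations agree up to any prescribed order, although one has modulus close to $1$ in $\Lb^2$ and the other is close to $0$ in $\Lb^1$.

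\medskip
\noindent\textit{Keywords:} multi-reference alignment, wavelet invariants, scattering transform, minimax lower bounds, homometric signals
\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) asks what can be learned about a signal from copies that have been shifted by unknown amounts and buried in noise. We use a normalized form of the functional model of Hirn and Little \cite{HL21}. Let $\Fc$ be the set of real signals $f$ supported in $I=[-\frac14,\frac14]$ with $\|f\|_2\le1$.

\begin{model}[Classic MRA]\label{model:classic}
For an unknown $f\in\Fc$ one observes
\[
y_j(x)=f(x-t_j)+\varepsilon_j(x),\qquad |x|\le\tfrac12,\quad 1\le j\le M,
\]
where:
\begin{itemize}
\item[(i)] the $t_j$ are independent copies of a random variable $t$ with $|t|\le\frac18$;
\item[(ii)] $\varepsilon_j=\sigma\,dW_j$, where $\sigma$ is known and the $W_j$ are standard Brownian motions, independent of each other and of the translations.
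\end{itemize}
\end{model}

At high noise the difficulty of MRA is governed by moments. In the discrete problem generic signals are determined by their autocorrelations of order at most three, which leads to a sample size of order $\sigma^6$ \cite{BBM,PWB}. Aperiodic translation distributions lower this to $\sigma^4$ \cite{ABL}, and second moments also suffice in a functional setting \cite{ALSS}. In the worst case, the exponent of $\sigma$ for recovering the whole signal grows with the bandwidth \cite{BNR}. See \cite{BBE} for a general account of the relation between moment order and sample size.

One may hope that a single stable feature is much cheaper to estimate than the signal. Hirn and Little \cite{HL21} proved this for the wavelet invariants $\|f*\psi^\lambda\|_2^2$, where $\psi^\lambda$ is a wavelet at frequency $\lambda$. Their guarantee requires no genericity or smoothness of $f$, and its sample size is polynomial in $\sigma$ and $\lambda$. They also introduced random dilations into the model, a direction continued in \cite{HL23,YLH}. Their invariants are modeled on the scattering coefficients $\|f*\psi^\lambda\|_1$ of Mallat \cite{Mallat}, with the modulus squared so that the noise can be unbiased. Squaring has a cost. The resulting invariants depend only on the power spectrum, whereas scattering coefficients also measure sparsity and intermittency \cite{BMBM}.

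This article asks whether the square can be removed if arbitrary estimators are allowed. To summarize the answer, fix $\alpha>0$, set $\sigma=\lambda^\alpha$ and let $\lambda\to\infty$. All statements concern the worst case over $\Fc$. The lower bounds hold for one fixed smooth translation density, with or without dilations, even when all distributions are known.
\begin{enumerate}
\item \textit{Polynomially many samples do not help with the scattering coefficient.} For any wavelet and $M\le\sigma^{\lfloor(\log\lambda)^{1/7}\rfloor}$, the minimax risk for $\|f*\psi^\lambda\|_1$ is asymptotic to the risk of the best estimator that ignores the data (Theorem \ref{thm:scattering}).
\item \textit{The square is singled out.} Let $\psi$ be a Morlet or analytic wavelet. Let $\rho$ be locally Lipschitz with $\rho(0)=0$, and suppose $\rho(s)/s^2$ has a finite limit at infinity. Then $\int\rho(|f*\psi^\lambda|)$ can be estimated with vanishing risk from polynomially many samples only if $\rho$ is a multiple of $s^2$ (Theorem \ref{thm:rigid}).
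\item \textit{The cost is at most quasi-polynomial.} Consider Model \ref{model:classic} with a Schwartz wavelet, and ask for $\|f*\psi^\lambda\|_p$ up to a fixed factor and an additive error $\lambda^{-2}$. The sample complexity is polynomial if $p$ is an even integer, and is $\lambda^{\Theta(\log\lambda)}$ if $p=\infty$. For all other $p\ge1$ it is superpolynomial and at most $\lambda^{O(\log\lambda)}$ (Corollary \ref{cor:complexity}). We do not determine the exact exponent in this last case.
\end{enumerate}

Distinct signals with equal autocorrelations up to a high order are classical \cite{GM,JK}. They underlie the lower bounds of \cite{BNR}, and recently those of Sharon and Xu \cite{SX} for symmetry detection. However, such signals may be close to each other. For example, changing the phases of a signal built on two neighboring frequencies $n-1$ and $n$ moves it by only $O(1/n)$ modulo translations. To separate a Lipschitz feature by a constant we need a different example. Theorem \ref{thm:flat} gives pairs whose $\Lb^1$ norms are nearly as far apart as their common energy permits. To our knowledge this construction and the resulting bounds are new.

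Several ingredients have precedents. Even exponents are also special for norm estimation without translations \cite{LNS}, and we use the moment matching method developed there and in \cite{CL,BNR}. Amplifying a small gap between $\Lb^p$ norms by lacunary products is the method used for the Hardy--Littlewood majorant problem \cite{Bachelis,GR,MS}; here it has to preserve many autocorrelations as well as the power spectrum. The step from a large ratio to a maximal additive gap uses the breakdown of the central limit theorem in the random energy model \cite{BKL}. The upper bound uses a twisted version of the de la Vall\'ee-Poussin kernels in \cite[Section 2.6]{Rudin}.

\subsection{Notation}

For $f\in\Lb^1(\R)$ we put $\widehat f(\omega)=\int f(x)e^{-i\omega x}\,dx$. For $F$ on $\T=\R/\Z$ we put $\widehat F(n)=\int_0^1F(x)e^{-2\pi inx}\,dx$, and we write $\Z_q=\Z/q\Z$. Norms and Fourier coefficients of periodic functions, and of functions on finite groups, are taken with respect to the uniform \emph{probability} measure. Trigonometric polynomials have period $1$ unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line. Total variation distance is $\TV$, and $a\wedge b=\min(a,b)$.

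\section{MRA models and nonlinear wavelet invariants}

Section \ref{sec:models} adds dilations to the model and defines the notion of indistinguishability behind our lower bounds. Section \ref{sec:invariants} defines the quantities to be estimated.

\subsection{MRA data models}\label{sec:models}

\begin{model}[Noisy dilation MRA]\label{model:dilation}
For an unknown $f\in\Fc$ one observes
\[
y_j(x)=L_{\tau_j}f(x-t_j)+\varepsilon_j(x),\qquad L_\tau f(x)=\frac1{1-\tau}f\Big(\frac{x}{1-\tau}\Big),
\]
for $|x|\le\frac12$ and $1\le j\le M$. Conditions (i) and (ii) of Model \ref{model:classic} hold. The $\tau_j$ are independent copies of a random variable $\tau\in[-\frac12,\frac12]$, and are independent of the translations and the noise.
\end{model}

Every transformed signal is supported in the observation window, and $\tau=0$ gives Model \ref{model:classic}. We write $P_f^M$ for the distribution of the data.

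A \emph{window} is a nonzero, real, smooth, compactly supported function $w$ such that, for some $C_0\ge1$,
\begin{equation}\label{eq:gevrey}
\|w^{(m)}\|_\infty\le C_0^{m+1}(m!)^2\qquad\text{for all }m\ge0 .
\end{equation}
The standard bump $e^{-1/(1-x^2)}\ind(|x|<1)$ is a window. So are its rescalings and their convolutions with indicators of bounded intervals. We fix a window $\nu$ that is a probability density on $[-\frac18,\frac18]$. In all lower bounds $t$ has density $\nu$.

\begin{definition}
Signals $f,g\in\Fc$ are \emph{$(d,\lambda)$-indistinguishable} if
\[
\TV(P_f^M,P_g^M)\le\frac2\sigma+\frac1\lambda
\]
for every distribution of $\tau$, every $\sigma\ge1$ and every
\begin{equation}\label{eq:M}
M\le\sigma^d\wedge\exp(\lambda^{1/5}).
\end{equation}
\end{definition}

For a real functional $\Phi$ on $\Fc$, the minimax risk is $\Rc(\Phi)=\inf_{\widetilde\Phi}\sup_{f\in\Fc}\E|\widetilde\Phi-\Phi(f)|$. The estimator $\widetilde\Phi$ may be randomized and may depend on $\sigma$, $\nu$ and the distribution of $\tau$. If $f,g$ are $(d,\lambda)$-indistinguishable and \eqref{eq:M} holds, Le Cam's two-point bound gives
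\begin{equation}\label{eq:lecam}
\Rc(\Phi)\ge\frac12\,|\Phi(f)-\Phi(g)|\Big(1-\frac2\sigma-\frac1\lambda\Big).
\end{equation}

\subsection{Wavelet invariants}\label{sec:invariants}

A wavelet is a real or complex $\psi\in\Lb^1\cap\Lb^2(\R)$ with $\int\psi=0$ and $\|\psi\|_2=1$. It is analytic if $\widehat\psi$ vanishes on $(-\infty,0]$. We use the scattering normalization $\psi^\lambda(x)=\lambda\psi(\lambda x)$.

\begin{definition}
For $1\le p\le\infty$ and $\rho:[0,\infty)\to\R$, let
\[
(S_pf)(\lambda)=\|f*\psi^\lambda\|_p,\qquad(\Phi_\rho f)(\lambda)=\int\rho\big(|f*\psi^\lambda(x)|\big)\,dx .
\]
\end{definition}

The first order scattering coefficient is $(S_1f)(\lambda)$, and the invariant of \cite{HL21} is $\lambda^{-1}(S_2f)(\lambda)^2$. Under Model \ref{model:classic}, \cite[Proposition 3.2]{HL21} gives an estimator of $(S_2f)(\lambda)^2$ whose error is at most
\begin{equation}\label{eq:HL}
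\frac{2s\lambda\sigma(\|f\|_1+\sigma)}{\sqrt M}\qquad\text{with probability at least }1-s^{-2}.
\end{equation}
Thus for $\sigma\ge1$ the error vanishes in probability, uniformly over $\Fc$, once $M/(\lambda^2\sigma^4)\to\infty$.

\section{Homometric signals}

This section contains the main construction, which involves neither wavelets nor noise. Section \ref{sec:blocks} collects the building blocks and Section \ref{sec:flat} assembles them.

\subsection{Building blocks}\label{sec:blocks}

\begin{definition}
Real continuous functions $F,G$ on $\T$, or on a finite abelian group, are \emph{$d$-homometric}, written $F\sim_dG$, if
\[
\int\prod_{l=1}^kF(x+s_l)\,dx=\int\prod_{l=1}^kG(x+s_l)\,dx
\]
for all $k\le d$ and all shifts $s_1,\dots,s_k$.
\end{definition}

Taking Fourier coefficients in the shifts gives an equivalent condition: the \emph{polyspectra}
\[
\widehat F(n_1)\cdots\widehat F(n_k),\qquad n_1+\dots+n_k=0,
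\]
of orders $k\le d$ agree with those of $G$. For $d\ge2$ this implies $\|F\|_2=\|G\|_2$. Recall that a polynomial is multilinear if it has degree at most one in each variable.

\begin{lemma}\label{lem:closure}
Let $F\sim_dG$ on a finite abelian group. Then $\sum_jc_jF(\cdot+b_j)\sim_d\sum_jc_jG(\cdot+b_j)$ for all real $c_j$ and all shifts $b_j$. If $F_i\sim_dG_i$ for $1\le i\le r$ and $Q$ is a real multilinear polynomial, then on the product group
\[
Q(F_1(x_1),\dots,F_r(x_r))\sim_dQ(G_1(x_1),\dots,G_r(x_r)).
\]
\end{lemma}

\begin{proof}
Expand a product of $k\le d$ translates. In the first case each term integrates to a multiple of an autocorrelation of order $k$. In the second, each term contains at most $k$ translates of each $F_i$, and its integral factors over $i$.
\end{proof}

Our starting pair is a cosine sampled on two interlaced grids. For $q$ a positive multiple of $4$, let
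\[
X_s(a)=\sqrt2\cos\frac{\pi(2a+s)}q,\qquad a\in\Z_q,\quad s\in\{0,1\}.
\]
Let $H_s$ be the mean of $X_s^2\log X_s^2$, with $0\log0=0$. The next two lemmas are proved in Appendix \ref{app:homometric}. The second moves examples from finite groups to the circle.

\begin{lemma}\label{lem:seed}
The functions $X_0,X_1$ have mean zero and unit $\Lb^2$ norm, and $X_0\sim_{q-1}X_1$. Moreover $H_0-H_1\ge32q^{-3}$. If $1\le p<\infty$ is not an even integer, there is $c_p>0$ such that
\[
\big|\log\|X_0\|_p-\log\|X_1\|_p\big|\ge c_p\,q^{-p-1}\qquad\text{whenever }q>p .
\]
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $q\ge4$, $N\ge1$ and $0<\delta<\frac12$. There is a linear map $F\mapsto F^\sharp$ from real functions on $\Z_q^N$ to real trigonometric polynomials of degree at most $(2q^3/\delta^2)^N$ which preserves the relation $\sim_{q-1}$ and satisfies
\[
(1-2\delta)^N\|F\|_p\le\|F^\sharp\|_p\le\|F\|_p,\qquad1\le p\le\infty .
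\]
\end{lemma}

\subsection{A flat signal and a sparse signal}\label{sec:flat}

If $\|F\|_2=1$ then $\|F\|_1\in[0,1]$, and $\||F|-1\|_2^2=2-2\|F\|_1$. The following theorem shows that no fixed number of autocorrelations separates the two ends of this range.

\begin{theorem}\label{thm:flat}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all sufficiently large $d$, there are real trigonometric polynomials $F\sim_dG$ of degree at most $\exp(C_\epsilon d^6\log^2d)$ with
\[
\|F\|_2=\|G\|_2=1,\qquad\|F\|_1\ge1-\epsilon,\qquad\|G\|_1\le\epsilon .
\]
\end{theorem}

Since $H_0\ne H_1$, high tensor powers of $X_0$ and $X_1$ carry their energy at very different heights. We add a number of random translates that lies between the two squared heights. One sum is then nearly Gaussian, while the other remains sparse. A multilinear polynomial finally turns the Gaussian into a random sign.

\begin{proof}
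Assume $\epsilon<\frac12$. Let $q$ be the least multiple of $4$ exceeding $d$; limits below are taken as $d\to\infty$.

\smallskip
\textit{Step 1: tensor powers.} Put
\[
h=H_0-H_1,\quad n=\lceil q^6\log q\rceil,\quad J=\big\lceil e^{n(H_0+H_1)/2}\big\rceil,\quad\theta_1=\frac{16}{nh^2},\quad\theta_2=e^{-nh/4}.
\]
Lemma \ref{lem:seed} gives $\theta_1,\theta_2\to0$. Jensen's inequality gives $H_s\ge0$, so $J\le2e^{n(H_0+H_1)/2}$.

Let $Y_s(\ab)=\prod_{i=1}^nX_s(a_i)$, with $\ab$ uniform in $\Z_q^n$. It has mean zero and variance one. Under the probability measure with density $Y_s^2$, the variable $\log Y_s^2$ is a sum of $n$ independent terms. Each term has mean $H_s$ and variance at most $\sup_{0<x\le2}x\log^2x\le1$. Since $\theta_2J\ge e^{nH_1+nh/4}$ and $J/(2\theta_2)\le e^{nH_0-nh/4}$, Chebyshev's inequality yields
\begin{equation}\label{eq:heights}
\E\big[Y_1^2\,\ind(Y_1^2>\theta_2J)\big]\le\theta_1,\qquad\E\big[Y_0^2\,\ind(Y_0^2\le J/(2\theta_2))\big]\le\theta_1 .
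\end{equation}

\textit{Step 2: sums.} Let $Z_s$ be $J^{-1/2}$ times a sum of $J$ independent copies of $Y_s$. The first bound in \eqref{eq:heights} implies Lindeberg's condition, so $Z_1$ converges in distribution to a standard Gaussian.

Write $Y_0=Y'+Y''$, where $Y'=Y_0\ind(Y_0^2\le J/(2\theta_2))$. Then $\E Y'^2\le\theta_1$ and $\E|Y''|\le(2\theta_2/J)^{1/2}$. Center both parts, and bound the sum of the first parts in $\Lb^2$ and the sum of the second parts by the triangle inequality. This gives
\begin{equation}\label{eq:sparse}
\E|Z_0|\le\sqrt{\theta_1}+2\sqrt{2\theta_2}\longrightarrow0 .
\end{equation}

\textit{Step 3: a flattening polynomial.} Let $\zeta_1,\dots,\zeta_r$ be independent standard Gaussians and let $\zeta=r^{-1/2}\sum_i\zeta_i$. For real $b$, direct computation gives
\[
\E\Big(e^{b\zeta-b^2/2}-\prod_{i=1}^r\big(1+b\zeta_i/\sqrt r\big)\Big)^2=e^{b^2}-(1+b^2/r)^r,
\]
which tends to zero as $r\to\infty$. The functions $e^{bz}$ span a dense subspace of Gaussian $\Lb^2$. Hence $\operatorname{sign}(\zeta)$ can be approximated arbitrarily well in $\Lb^2$ by a multilinear polynomial in $\zeta_1,\dots,\zeta_r$, for $r$ large. Removing the constant term, which is the mean, does not increase the error. After normalizing we obtain $r$ and a multilinear $Q$, depending only on $\epsilon$, with
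\[
Q(0)=0,\qquad\E\,Q(\zeta_1,\dots,\zeta_r)^2=1,\qquad\E|Q(\zeta_1,\dots,\zeta_r)|>1-\epsilon .
\]

\textit{Step 4: choosing the translates.} Take independent uniform $\mathbf b_{ij}\in\Z_q^n$ for $i\le r$ and $j\le J$. On $\Z_q^{rn}$ define
\[
F_s(\ab_1,\dots,\ab_r)=Q\Big(\frac1{\sqrt J}\sum_{j=1}^JY_s(\ab_1+\mathbf b_{1j}),\dots,\frac1{\sqrt J}\sum_{j=1}^JY_s(\ab_r+\mathbf b_{rj})\Big).
\]
By Lemma \ref{lem:closure}, $F_0\sim_{q-1}F_1$ for every choice of the translates. At each fixed point of the group, the $r$ arguments of $Q$ are independent copies of $Z_s$. They are centered with variance one, so $\E\|F_s\|_2^2=1$. Convergence in distribution gives $\liminf\E\|F_1\|_1>1-\epsilon$. Since $Q$ is multilinear with no constant term, \eqref{eq:sparse} gives $\E\|F_0\|_1\to0$. For large $d$ we therefore have
\[
\E\big[\|F_1\|_1-\|F_0\|_1-(1-\epsilon)\|F_1\|_2\big]>0 .
\]
Fix translates for which the bracket is positive, and divide $F_0,F_1$ by their common $\Lb^2$ norm. Now $\|F_1\|_1\le1$, so $\|F_1\|_1>1-\epsilon$ and $\|F_0\|_1<\epsilon$.

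Finally apply Lemma \ref{lem:transfer} with $N=rn$ and $\delta=\epsilon/(2N)$. The resulting polynomials have degree at most $\exp(C_\epsilon d^6\log^2d)$ and satisfy
\[
(1-\epsilon)^2\le\|F_1^\sharp\|_1\le\|F_1^\sharp\|_2=\|F_0^\sharp\|_2\le1,\qquad\|F_0^\sharp\|_1\le\epsilon .
\]
Normalizing once more proves the theorem with $4\epsilon$ in place of $\epsilon$.
\end{proof}

\section{Lower bounds for noisy dilation MRA}

We first turn homometric pairs into compactly supported signals. We then treat scattering coefficients, general nonlinearities and $\Lb^p$ norms.

\subsection{Modulated signals}

Fix a window $w$ supported in $I$ and a nonzero real trigonometric polynomial $u$ of any period, such that $\|w\|_2\|u\|_2<1$. Let $v=u*\psi$. Given real trigonometric polynomials $F,G$ of degree at most $\lambda^{1/4}$, define
\begin{equation}\label{eq:signals}
f(x)=w(x)F(\sqrt\lambda\,x)\,u(\lambda x),\qquad g(x)=w(x)G(\sqrt\lambda\,x)\,u(\lambda x).
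\end{equation}
The wavelet responds to the carrier $u$, and $F,G$ act as slowly varying envelopes. The three lemmas of this section are proved in Appendix \ref{app:dilation}.

\begin{lemma}\label{lem:modulation}
Let $1\le p\le\infty$. As $\lambda\to\infty$, uniformly in $F$,
\begin{gather}
\big\|f*\psi^\lambda-w\,F(\sqrt\lambda\,\cdot)\,v(\lambda\,\cdot)\big\|_p=o(1)\|F\|_p,\label{eq:envelope}\\
\|f\|_p=(\|u\|_p+o(1))\|w\|_p\|F\|_p,\qquad(S_pf)(\lambda)=(\|v\|_p+o(1))\|w\|_p\|F\|_p .\label{eq:norms}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:TV}
Let $\lambda$ be sufficiently large in terms of $w,u,\nu$, and let $2\le d\le\log\lambda$. If $F\sim_dG$ and $\|F\|_2=1$, then the signals \eqref{eq:signals} belong to $\Fc$ and are $(d,\lambda)$-indistinguishable.
\end{lemma}

To identify the risk exactly we need the range of the scattering coefficient. Let
\[
A(\lambda)=\sup_{f\in\Fc}(S_1f)(\lambda),\qquad A_*=\sup_{\|u\|_2=1}\|u*\psi\|_1,
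\]
where $u$ runs over real trigonometric polynomials of all periods. Note that $0<A_*\le\|\psi\|_1$.

\begin{lemma}\label{lem:range}
$\limsup_{\lambda\to\infty}A(\lambda)\le A_*/\sqrt2$.
\end{lemma}

\subsection{Scattering coefficient results}

\begin{theorem}\label{thm:scattering}
Assume Model \ref{model:dilation} with translation density $\nu$. Let $\psi$ be any wavelet and let $d=\lfloor(\log\lambda)^{1/7}\rfloor$. Then $A(\lambda)\to A_*/\sqrt2$. For every $\epsilon>0$ and all sufficiently large $\lambda$, there are smooth $(d,\lambda)$-indistinguishable signals $f,g\in\Fc$ with
\[
(S_1f)(\lambda)\ge A(\lambda)-\epsilon,\qquad\|g\|_1\le\epsilon .
\]
Consequently, if $\lambda,\sigma\to\infty$ and $M$ satisfies \eqref{eq:M}, then uniformly over dilation distributions
\[
\inf_{\widetilde S}\,\sup_{f\in\Fc}\E\big|\widetilde S-(S_1f)(\lambda)\big|=\Big(\frac12+o(1)\Big)A(\lambda).
\]
\end{theorem}

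\begin{proof}
Let $\epsilon'>0$. Choose $u$ with $\|u\|_2=1$ and $\|v\|_1\ge A_*-\epsilon'$. Since $|I|=\frac12$, we can choose $w$ with $\|w\|_2<1$ and $\|w\|_1\ge2^{-1/2}-\epsilon'$. Take $F,G$ from Theorem \ref{thm:flat} with parameter $\epsilon'$. Their degree is at most $\lambda^{1/4}$ for large $\lambda$, because $d^6\log^2d=o(\log\lambda)$. By Lemma \ref{lem:TV} the signals \eqref{eq:signals} are $(d,\lambda)$-indistinguishable. By \eqref{eq:norms},
\[
(S_1f)(\lambda)\ge(A_*-\epsilon')(2^{-1/2}-\epsilon')(1-\epsilon')-o(1),\qquad\|g\|_1\le\epsilon'+o(1).
\]
As $\epsilon'$ can be arbitrarily small, Lemma \ref{lem:range} gives the first two assertions.

Since $(S_1g)(\lambda)\le\|\psi\|_1\|g\|_1$, the lower bound on the risk follows from \eqref{eq:lecam}. The constant estimator $A(\lambda)/2$ gives the upper bound.
\end{proof}

\subsection{Results for general nonlinearities}

The obstruction is not caused by the corner of the modulus at zero. In the next theorem we assume
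\begin{equation}\label{eq:onesided}
\inf\big\{|\widehat\psi(-\xi)|/|\widehat\psi(\xi)|:\widehat\psi(\xi)\ne0\big\}=0 .
\end{equation}
Analytic wavelets satisfy this condition. So does the Morlet wavelet with parameter $\xi_0>0$, for which $\widehat\psi(\omega)$ is proportional to $e^{-\omega^2/2}(e^{\xi_0\omega}-1)$ and the ratio is $e^{-\xi_0\xi}$.

\begin{theorem}\label{thm:rigid}
Assume Model \ref{model:dilation} with translation density $\nu$, and assume \eqref{eq:onesided}. Let $\rho:[0,\infty)\to\R$ be locally Lipschitz, with $\rho(0)=0$ and $\rho(s)/s^2\to\beta\in\R$ as $s\to\infty$. Unless $\rho(s)=\beta s^2$ for all $s$, there is $c>0$ such that
\[
\inf_{\widetilde\Phi}\,\sup_{f\in\Fc}\E\big|\widetilde\Phi-(\Phi_\rho f)(\lambda)\big|\ge c
\]
for all sufficiently large $\lambda$, all $\sigma\ge8$, all dilation distributions, and all $M$ satisfying \eqref{eq:M} with $d=\lfloor(\log\lambda)^{1/7}\rfloor$.
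\end{theorem}

\begin{proof}
Let $\rho_0(s)=\rho(s)-\beta s^2$ and $\Psi(h)=\int\rho_0(|h|)$. For each $\theta>0$ there is $C_\theta$ with
\[
|\rho_0(s)-\rho_0(s')|\le C_\theta|s-s'|+\theta(s^2+s'^2).
\]
Indeed, this follows from $\rho_0(s)=o(s^2)$ when $\max(s,s')$ is large, and from the Lipschitz property otherwise. So on an $\Lb^2$ bounded subset of $\Lb^1\cap\Lb^2(\R)$, the functional $\Psi$ is uniformly continuous with respect to the distance $\||h|-|h'|\|_1$.

Pick $s_0$ with $\rho_0(s_0)\ne0$, and let $u(x)=2s_0\cos(\xi x)/|\widehat\psi(\xi)|$. Then $\big||v|-s_0\big|\le s_0|\widehat\psi(-\xi)|/|\widehat\psi(\xi)|$ everywhere. By \eqref{eq:onesided} we can fix $\xi$ so that $\rho_0(|v|)$ has a nonzero mean $m$. Fix an interval $I_0\subset I$ with $0<|I_0|\,\|u\|_2^2<1$.

Given $\epsilon>0$, choose a window with $0\le w\le\ind_{I_0}$ and $\|w-\ind_{I_0}\|_1\le\epsilon$. Take $F,G$ from Theorem \ref{thm:flat} and define $f,g$ by \eqref{eq:signals}. For large $\lambda$ they are $(d,\lambda)$-indistinguishable. Since $\||F|-1\|_1\le\sqrt{2\epsilon}$, Lemma \ref{lem:modulation} gives
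\[
\big\||f*\psi^\lambda|-\ind_{I_0}|v(\lambda\,\cdot)|\big\|_1\le C\sqrt\epsilon+o(1),\qquad\|g*\psi^\lambda\|_1\le C\epsilon+o(1),
\]
with $C$ independent of $\epsilon\le1$. All these functions are bounded in $\Lb^2$ independently of $\epsilon$ and $\lambda$. Also $\Psi(\ind_{I_0}v(\lambda\,\cdot))\to m|I_0|$ and $\Psi(0)=0$. For a small fixed $\epsilon$ and all large $\lambda$ it follows that
\[
|\Psi(f*\psi^\lambda)-\Psi(g*\psi^\lambda)|\ge|m|\,|I_0|/2 .
\]
Finally $(S_2f)(\lambda)^2-(S_2g)(\lambda)^2\to0$ by \eqref{eq:norms}. Hence $|(\Phi_\rho f)(\lambda)-(\Phi_\rho g)(\lambda)|$ is bounded below, and \eqref{eq:lecam} applies.
\end{proof}

\subsection{Results for $\Lb^p$ norms}

For $p>2$ the invariants $(S_pf)(\lambda)$ are not bounded on $\Fc$ uniformly in $\lambda$, so we consider relative error. Put
\[
\gamma_p(d)=\frac1{d^{p+1}\log d}\quad(p<\infty),\qquad\gamma_\infty(d)=\frac1d .
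\]

\begin{theorem}\label{thm:Lp}
Assume Model \ref{model:dilation} with translation density $\nu$. Let $\psi$ be any wavelet, and let $p\in[1,\infty]$ not be an even integer. There is $c>0$ such that, for all sufficiently large $\lambda$ and all integers $2\le d\le\log\lambda$, there are $(d,\lambda)$-indistinguishable $f,g\in\Fc$ with
\[
(S_pf)(\lambda)\ge c\,\lambda^{c\gamma_p(d)}\,(S_pg)(\lambda),\qquad(S_pg)(\lambda)\ge\lambda^{-1}.
\]
\end{theorem}

\begin{proof}
Let $D=\lfloor\lambda^{1/4}\rfloor$. It suffices to find nonzero $F\sim_dG$ of degree at most $D$ with
\begin{equation}\label{eq:ratio}
\|F\|_p\ge c\,\lambda^{c\gamma_p(d)}\|G\|_p .
\end{equation}
To see this, normalize them in $\Lb^2$ and use \eqref{eq:signals} with $u(x)=\cos(\xi x)$, where $\widehat\psi(\xi)\ne0$. Lemmas \ref{lem:modulation} and \ref{lem:TV} then give the theorem, since $\|G\|_p\ge\|G\|_2^2/\|G\|_\infty\ge(2D+1)^{-1/2}$.

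\smallskip
\textit{Finite $p$.} Let $q$ be the least multiple of $4$ exceeding $\max(d,p)$. By Lemma \ref{lem:seed}, for some $s\in\{0,1\}$ we have $\|X_s\|_p\ge e^\kappa\|X_{1-s}\|_p$, where $\kappa=cq^{-p-1}\le1$. Set
\[
\delta=\kappa/8,\qquad N=\Big\lfloor\frac{\log D}{\log(2q^3/\delta^2)}\Big\rfloor\ge\frac{c\log\lambda}{\log d}.
\]
Apply Lemma \ref{lem:transfer} to the $N$-th tensor powers of $X_s$ and $X_{1-s}$, which are $(q-1)$-homometric by Lemma \ref{lem:closure}. The ratio of the resulting $\Lb^p$ norms is at least $((1-\kappa/4)e^\kappa)^N\ge e^{N\kappa/2}$. This proves \eqref{eq:ratio}.

\smallskip
\textit{The case $p=\infty$.} If $D^{1/d}<17$, then \eqref{eq:ratio} holds with $F=G$ and $c$ small. Otherwise let $N=\lfloor dD^{1/d}/17\rfloor\ge d$. Choose $n_1,\dots,n_N\in\{1,\dots,D\}$ one at a time, so that $\sum_im_in_i\ne0$ for all integer vectors with $0<\sum_i|m_i|\le d$. This is possible because each step excludes at most
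\[
d\binom{2N+d}d\le(6eN/d)^d<D
\]
values. Let $F=\sum_i\cos(2\pi n_ix)$ and $G=\sum_i\pm\cos(2\pi n_ix)$. A zero-sum list of at most $d$ of the frequencies $\pm n_i$ contains each $n_i$ as often as $-n_i$. Hence $F\sim_dG$ for every choice of signs.

By the Salem--Zygmund inequality \cite[Chapter 6]{Kahane}, some choice gives $\|G\|_\infty\le C\sqrt{N\log D}$, while $\|F\|_\infty=N$. With $z=d^{-1}\log D$, the ratio is at least $c\sqrt{e^z/z}\ge ce^{z/4}=cD^{1/(4d)}$.
\end{proof}

\section{Upper bounds for classic MRA}

We now show that logarithmically many polyspectra determine all the invariants $(S_pf)(\lambda)$ up to a constant factor and a small additive error. Section \ref{sec:comparison} compares this with the lower bounds.

\subsection{An estimator based on polyspectra}

\begin{theorem}\label{thm:upper}
Assume Model \ref{model:classic} with $\sigma\ge1$ and an arbitrary, unknown translation distribution. Let $\psi$ be a Schwartz wavelet, let $\lambda$ be sufficiently large in terms of $\psi$, and let $3\le k\le\lambda$ be an integer. If $M\ge\sigma^{2k}\lambda^{20k}$, there are estimators $\widetilde S_p$ with the following property. For every $f\in\Fc$, with probability at least $1-1/\lambda$,
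\[
\lambda^{-6/k}(S_pf)(\lambda)-\lambda^{-2}\le\widetilde S_p\le\lambda^{6/k}(S_pf)(\lambda)+\lambda^{-2}\qquad\text{for all }p\in[1,\infty],
\]
and $|\widetilde S_p-(S_pf)(\lambda)|\le\lambda^{-2}$ for all even integers $p\le k$.
\end{theorem}

The proof uses the following stability lemma, which is proved in Appendix \ref{app:classic}. It needs no lower bound on the Fourier coefficients.

\begin{lemma}\label{lem:stability}
Let $k\ge3$, $D\ge1$ and $0<\epsilon\le\frac12$. Let $F,G$ be real trigonometric polynomials of degree at most $D$ and $\Lb^2$ norm at most $1$. Suppose their polyspectra of orders at most $k$ differ by at most $\epsilon^{k+1}$ in every entry. Then there is $V\in\Lb^1(\T)$ with
\[
\|V\|_1\le(kD)^{2/k},\qquad|\widehat G(n)-\widehat V(n)\widehat F(n)|\le5\epsilon\quad\text{for all }n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $D=\lfloor\lambda^2\rfloor$, $\epsilon=\lambda^{-5}$ and $\delta=\epsilon^{k+1}$. Let $F$ be the Fourier partial sum of degree $D$ of the $1$-periodic extension of $f$. Since $\psi$ is Schwartz, we have $|f*\psi^\lambda(x)|\le C\lambda^{-5}|x|^{-6}$ for $|x|\ge\frac12$, and $\sum_{|n|>D}|\widehat\psi(2\pi n/\lambda)|\le C\lambda^{-5}$. Hence, uniformly in $p$,
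\begin{equation}\label{eq:truncate}
\big|\|F*\psi^\lambda\|_p-(S_pf)(\lambda)\big|\le C\lambda^{-5}.
\end{equation}

To remove the noise bias, generate independent standard Brownian motions $W_j'$. For $|n|\le D$ compute
\begin{align*}
z_j(n)&=\int_{-1/2}^{1/2}e^{-2\pi inx}\big(y_j(x)\,dx+i\sigma\,dW_j'\big)\\
&=e^{-2\pi int_j}\widehat F(n)+\sigma\int_{-1/2}^{1/2}e^{-2\pi inx}\,d(W_j+iW_j').
\end{align*}
The distribution of $W_j+iW_j'$ is invariant under multiplication by $e^{i\theta}$, so every nonempty product of these noise terms has mean zero. If $n_1+\dots+n_l=0$, it follows that $z_j(n_1)\cdots z_j(n_l)$ is an unbiased estimator of $\widehat F(n_1)\cdots\widehat F(n_l)$. For $l\le k$, H\"older's inequality and Gaussian moment bounds show that its second moment is at most $(Ck\sigma^2)^k\le\sigma^{2k}\lambda^{2k}$.

There are at most $k(2D+1)^k\le\lambda^{3k}$ such entries. By Chebyshev's inequality, all their sample means are accurate to within $\delta/3$, except with probability at most
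\[
9\sigma^{2k}\lambda^{5k}\delta^{-2}/M\le9\lambda^{10-5k}\le1/\lambda .
\]

Fix a sequence that is dense among the real trigonometric polynomials of degree at most $D$ and $\Lb^2$ norm at most $1$. Let $G$ be its first member whose polyspectra of orders at most $k$ are within $2\delta/3$ of the sample means, or $G=0$ if there is none. Define $\widetilde S_p=\|G*\psi^\lambda\|_p$. On the event above such a member exists, and its polyspectra are within $\delta$ of those of $F$. Lemma \ref{lem:stability} and Young's inequality give
\[
\|G*\psi^\lambda\|_p\le\lambda^{6/k}\|F*\psi^\lambda\|_p+5\epsilon(2D+1)\|\psi\|_1 .
\]
The same holds with $F$ and $G$ exchanged. The last term is $O(\lambda^{-3})$ and $\lambda^{6/k}\le\lambda^2$, so \eqref{eq:truncate} gives the first assertion.

If $p\le k$ is even, then $\|F*\psi^\lambda\|_p^p$ is a linear combination of at most $(2D+1)^p$ polyspectrum entries of order $p$, with coefficients bounded by $\|\psi\|_1^p$. It therefore differs from $\widetilde S_p^{\,p}$ by at most $\delta((2D+1)\|\psi\|_1)^p$. Taking $p$-th roots and using $\delta^{1/p}\le\epsilon$ gives the second assertion.
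\end{proof}

\subsection{Comparison}\label{sec:comparison}

Fix $\alpha>0$ and $R>1$, and consider Model \ref{model:classic} with $\sigma=\lambda^\alpha$. Let $M_p(\lambda)$ be the least sample size for which some estimator satisfies
\begin{equation}\label{eq:goal}
R^{-1}(S_pf)(\lambda)-\lambda^{-2}\le\widetilde S_p\le R\,(S_pf)(\lambda)+\lambda^{-2}
\end{equation}
with probability at least $\frac23$, for every $f\in\Fc$ and every translation distribution.

\begin{corollary}\label{cor:complexity}
Let $\psi$ be a Schwartz wavelet, let $1\le p\le\infty$, and write $M_p(\lambda)=\lambda^{e_p(\lambda)}$. There are $c,C>0$, depending on $p,\alpha,R,\psi$, such that for all large $\lambda$:
\begin{enumerate}
\item[(i)] if $p$ is an even integer, then $e_p(\lambda)\le C$;
\item[(ii)] if $p$ is finite and not an even integer, then
\[
c\Big(\frac{\log\lambda}{\log\log\lambda}\Big)^{1/(p+1)}\le e_p(\lambda)\le C\log\lambda;
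\]
\item[(iii)] $c\log\lambda\le e_\infty(\lambda)\le C\log\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds apply Theorem \ref{thm:upper}, with $k=\max(p,3)$ in (i) and $k=\lceil6\log\lambda/\log R\rceil$ otherwise.

For the lower bounds take $d=\lfloor c'(\log\lambda/\log\log\lambda)^{1/(p+1)}\rfloor$ in (ii) and $d=\lfloor c'\log\lambda\rfloor$ in (iii). If $c'$ is small, the pair in Theorem \ref{thm:Lp} satisfies $(S_pf)(\lambda)\ge2R^2(S_pg)(\lambda)$. Since $(S_pg)(\lambda)\ge1/\lambda$, the intervals \eqref{eq:goal} for $f$ and $g$ are disjoint. A successful estimator thus forces $\TV(P_f^M,P_g^M)\ge\frac13$, so \eqref{eq:M} must fail. As $\sigma^d\le\exp(\lambda^{1/5})$ for large $\lambda$, this means $M>\lambda^{\alpha d}$.
\end{proof}

\begin{remark}
The sparse signal in Theorem \ref{thm:scattering} has tall, narrow peaks, and this cannot be avoided. Suppose $\psi$ is Schwartz and $\|f\|_\infty$ is bounded by a constant. Then $f*\psi^\lambda$ is bounded, and is negligible outside $[-\frac12,\frac12]$. Approximate $|z|$ uniformly by a polynomial in $|z|^2$ with no constant term, and apply Theorem \ref{thm:upper} for even $p$. This estimates $(S_1f)(\lambda)$ in Model \ref{model:classic} to any fixed accuracy from polynomially many samples, with an exponent depending on the accuracy. The bound \eqref{eq:HL} needs no such restriction on $f$.
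\end{remark}

\begin{remark}
The term $\exp(\lambda^{1/5})$ in \eqref{eq:M} comes from cutting off periodic signals with a window, after which the moments agree only approximately. Some restriction of this kind is to be expected, because second moments can identify a compactly supported signal under compactly supported translations \cite{ALSS}. It plays no role when $\sigma$ is a power of $\lambda$.
\end{remark}

\section{Conclusion}

Squaring the wavelet modulus is essential to a guarantee like \eqref{eq:HL} that covers all signals of bounded energy. When the noise level is a power of the frequency, polynomially many samples estimate the squared invariant accurately, yet leave the minimax risk for the scattering coefficient asymptotically unchanged. In classic MRA with a Schwartz wavelet, the even integers are the only exponents $p$ of polynomial sample complexity, and a quasi-polynomial sample size suffices for all $p$.

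Several questions remain. For $p=1$ the exponent in Corollary \ref{cor:complexity} lies between $(\log\lambda)^{1/2-o(1)}$ and $O(\log\lambda)$, and we do not know its true order. Theorem \ref{thm:upper} does not cover random dilations, and its estimator relies on an exhaustive search. It would also be useful to know which conditions between bounded energy and bounded amplitude make scattering coefficients estimable from polynomially many samples.

\appendix

\section{Supporting results: homometric signals}\label{app:homometric}

This appendix computes the gaps for the starting pair and constructs the map to the circle.

\begin{proof}[Proof of Lemma \ref{lem:seed}]
The only nonzero Fourier coefficients of $X_s$ are $\widehat X_s(\pm1)=2^{-1/2}e^{\pm i\pi s/q}$. This gives the mean and the norm. If fewer than $q$ terms $\pm1$ sum to zero modulo $q$, they sum to zero in $\Z$, and the phases cancel. Hence $X_0\sim_{q-1}X_1$.

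For $p\ge1$, Cauchy's beta integral gives the absolutely convergent expansion
\[
|\cos\theta|^p=b_0+\sum_{k\ge1}b_k\cos2k\theta,\qquad b_k=\frac{2^{1-p}\,\Gamma(p+1)}{\Gamma(1+\frac p2+k)\,\Gamma(1+\frac p2-k)}\quad(k\ge1).
\]
Average over $\theta=\pi(2a+s)/q$ with $a\in\Z_q$. The mean of $\cos2k\theta$ vanishes unless $k=jq/2$ for an integer $j$, in which case it is $(-1)^{js}$. These values of $k$ are even. For $p<q$, the reflection formula for $\Gamma$ therefore gives
\begin{equation}\label{eq:gap}
\|X_0\|_p^p-\|X_1\|_p^p=-\frac{2^{2-p/2}\,\Gamma(p+1)}\pi\,\sin\frac{\pi p}2\sum_{\substack{k=jq/2\\ j\ge1\text{ odd}}}\frac{\Gamma(k-\frac p2)}{\Gamma(k+1+\frac p2)} .
\end{equation}
All terms of the sum are positive, and by Stirling's formula the first is at least $c_pq^{-p-1}$. If $p$ is not an even integer the sine is nonzero. Since $\|X_s\|_p^p\le2^{p/2}$, the bound on the logarithms follows.

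The derivative of the left side of \eqref{eq:gap} at $p=2$ is $(H_0-H_1)/2$. The sine vanishes at $p=2$ and the other factors are continuous there. Hence
\[
H_0-H_1=4\sum_{\substack{k=jq/2\\ j\ge1\text{ odd}}}\frac1{k(k^2-1)}\ge\frac{32}{q^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $D=\lceil q^2/\delta^2\rceil$ and $B=qD\le2q^3/\delta^2$. Let $b$ be the Fej\'er mean of $\ind_{[0,1/q)}$ with multiplier $(1-|n|/D)_+$. Then $b\ge0$, $\int b=1/q$ and $\sum_{a\in\Z_q}b(x-a/q)=1$. Consequently
\[
\mu(a)=q\int_0^1b(x)\,b(x+a/q)\,dx
\]
is a probability vector on $\Z_q$. The $n$-th Fourier coefficient of the indicator has modulus at most $1/(\pi|n|)$, and $1-(1-x)_+^2\le\sqrt{2x}$ for $x\ge0$. Parseval's identity gives
\[
1-\mu(0)\le q\sum_{n\ne0}\frac{\sqrt{2|n|/D}}{\pi^2n^2}\le\frac q{\sqrt D}\le\delta .
\]
Define
\[
b_\ab(x)=\prod_{i=1}^Nb(B^{i-1}x-a_i/q),\qquad F^\sharp=\sum_{\ab\in\Z_q^N}F(\ab)\,b_\ab .
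\]
Writing $\langle\mb\rangle=\sum_im_iB^{i-1}$, we have
\[
F^\sharp(x)=q^N\sum_{\mb\in\{-D,\dots,D\}^N}\Big(\prod_i\widehat b(m_i)\Big)\widehat F(\mb\bmod q)\,e^{2\pi i\langle\mb\rangle x}.
\]
The degree is at most $B^N$. If all $|m_i|<B$, then $\langle\mb\rangle=0$ forces $\mb=0$. Thus the frequencies in this expansion are distinct, and fewer than $q$ of them sum to zero only if the corresponding vectors do. Each polyspectrum entry of $F^\sharp$ of order less than $q$ is therefore zero or a fixed multiple of an entry of $F$ of the same order. This shows that $\sim_{q-1}$ is preserved.

The same property of $\langle\mb\rangle$ gives
\[
\int b_\ab=q^{-N},\qquad q^N\int b_\ab b_{\ab'}=\prod_i\mu(a_i-a_i').
\]
The $b_\ab$ are nonnegative and sum to one. By Jensen's inequality, both $F\mapsto F^\sharp$ and its adjoint $H\mapsto(q^N\int Hb_\ab)_\ab$ are contractions in every $\Lb^p$. Their composition convolves $F$ with $\mu$ in each coordinate. By the triangle inequality, each such convolution multiplies the $\Lb^p$ norm by at least $\mu(0)-(1-\mu(0))\ge1-2\delta$. Hence $\|F^\sharp\|_p\ge(1-2\delta)^N\|F\|_p$.
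\end{proof}

\section{Supporting results: noisy dilation MRA}\label{app:dilation}

This appendix proves the norm estimates for modulated signals, the total variation bound, and the bound on $A(\lambda)$. In the first two proofs $T$ is the period of $u$, and constants may depend on $w,u,\nu,\psi$.

\begin{proof}[Proof of Lemma \ref{lem:modulation}]
Let $E$ be continuous with compact support, and let $U$ be continuous with period $h$. The $\Lb^p$ average of $\|E(\cdot+s)U\|_p$ over $s\in[0,h]$ equals $\|E\|_p\|U\|_p$; for $p=\infty$ the average is a supremum. Therefore
\begin{equation}\label{eq:twoscale}
\big|\|EU\|_p-\|E\|_p\|U\|_p\big|\le\sup_{0\le s\le h}\|(E(\cdot+s)-E)U\|_p .
\end{equation}
The $\Lb^p$ norm of $F(\sqrt\lambda\,\cdot)$ on $[-\frac12,\frac12]$ is at most $2\|F\|_p$. Put $E_F=wF(\sqrt\lambda\,\cdot)$. Applying \eqref{eq:twoscale} to $w$ and $F(\sqrt\lambda\,\cdot)$ gives
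\[
\|E_F\|_p=(\|w\|_p+O(\lambda^{-1/2}))\|F\|_p .
\]
Bernstein's inequality $\|F'\|_p\le2\pi\lambda^{1/4}\|F\|_p$ gives $\|E_F'\|_p\le C\lambda^{3/4}\|F\|_p$. Hence
\begin{equation}\label{eq:shift}
\|E_F(\cdot+s)-E_F\|_p\le C(1\wedge\lambda^{3/4}|s|)\|F\|_p .
\end{equation}
Next,
\[
f*\psi^\lambda(x)-E_F(x)v(\lambda x)=\int\psi(z)\big(E_F(x-z/\lambda)-E_F(x)\big)u(\lambda x-z)\,dz .
\]
By \eqref{eq:shift} its norm is at most $C\|F\|_p\int|\psi(z)|(1\wedge\lambda^{-1/4}|z|)\,dz$. Dominated convergence proves \eqref{eq:envelope}. Finally apply \eqref{eq:twoscale} and \eqref{eq:shift} to $E_F$, with $h=T/\lambda$ and $U=u(\lambda\,\cdot)$ or $U=v(\lambda\,\cdot)$. This proves \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TV}]
By \eqref{eq:norms}, $f,g\in\Fc$ for large $\lambda$. Total variation is convex, and is subadditive over independent observations. It thus suffices to show that, for one observation and each fixed $\tau$,
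\begin{equation}\label{eq:oneobs}
\TV\le2\sigma^{-d-1}+\exp(-2\lambda^{1/5}).
\end{equation}
Write $a=1-\tau\in[\frac12,\frac32]$, $f_t=L_\tau f(\cdot-t)$ and $g_t=L_\tau g(\cdot-t)$. These functions have squared norm at most $2$.

Let $\ell_f,\ell_g$ be the likelihood ratios with respect to pure noise, and let $\E_0$ be expectation under pure noise. The Cameron--Martin formula gives $\E_0[\ell_f\ell_g]=\E\exp(\langle f_t,g_{t'}\rangle/\sigma^2)$ for independent $t,t'$, and similarly for $\ell_f^2$ and $\ell_g^2$. Expanding the exponentials, we obtain
\begin{equation}\label{eq:chaos}
4\,\TV^2\le\E_0(\ell_f-\ell_g)^2=\sum_{k\ge1}\frac{\|\Delta_k\|_2^2}{k!\,\sigma^{2k}},\qquad\Delta_k=\E\big[f_t^{\otimes k}-g_t^{\otimes k}\big].
\end{equation}
Since $\|\Delta_k\|_2^2\le4\cdot2^k$ and $d\ge2$, the terms with $k>d$ contribute at most $4(e^2-5)\sigma^{-2d-2}\le16\sigma^{-2d-2}$.

Now let $k\le d$ and fix $x_1,\dots,x_k$. In $\Delta_k(x_1,\dots,x_k)$, expand each factor $F$ or $G$ in its Fourier series with index $n_i$, and each factor $u$ with index $l_i$. The terms with $\sum n_i=0$ cancel, because $F\sim_dG$. Every other term is a multiple of
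\[
\int\phi(t)e^{-i\omega t}\,dt,\qquad\phi(t)=\nu(t)\prod_{i=1}^kw\Big(\frac{x_i-t}a\Big),\qquad\omega=\frac{2\pi}a\Big(\sqrt\lambda\sum_in_i+\frac\lambda T\sum_il_i\Big).
\]
For these terms $\sqrt\lambda\le\sqrt\lambda\,|\sum n_i|\le\lambda^{3/4}\log\lambda$. So for large $\lambda$ we have $|\omega|\ge\sqrt\lambda$, whether or not $\sum l_i=0$. Also $\sum_n|\widehat F(n)|\le(2\lambda^{1/4}+1)^{1/2}$, and likewise for $G$. The multipliers of all the terms, including the factor $a^{-k}$, therefore have total modulus at most $2\lambda^k$.

Choose $C_0$ so that \eqref{eq:gevrey} holds for both $w$ and $\nu$. The Leibniz rule gives $\|\phi^{(m)}\|_\infty\le C_0^{k+1}(2C_0(k+1)m^2)^m$. Integrate by parts $m=\lfloor\lambda^{2/9}\rfloor$ times. As $k\le\log\lambda$, for large $\lambda$ we obtain
\[
|\Delta_k(x_1,\dots,x_k)|\le2\lambda^kC_0^{k+1}\Big(\frac{2C_0(k+1)m^2}{\sqrt\lambda}\Big)^m\le2\lambda^kC_0^{k+1}e^{-m}\le\exp(-2\lambda^{1/5}).
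\]
Since $\Delta_k$ is supported in a unit cube, the terms with $k\le d$ contribute at most $e\cdot\exp(-4\lambda^{1/5})$ to \eqref{eq:chaos}. This proves \eqref{eq:oneobs}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:range}]
By density, $\|u*\psi\|_1\le A_*\|u\|_2$ for every real, periodic, locally square integrable $u$. Let $f\in\Fc$, let $\psi_0=\psi\,\ind(|x|\le\sqrt\lambda)$, and let $\ell=\frac12+2\lambda^{-1/2}$. Let $u$ be the periodization of $f(\cdot/\lambda)$ with period $\lambda\ell$.

The function $f(\cdot/\lambda)*\psi_0$ is supported in a single period, so $\|f*\psi_0^\lambda\|_1=\ell\|u*\psi_0\|_1$. Also $\ell\|u\|_1=\|f\|_1\le1$ and $\|u\|_2\le\ell^{-1/2}$. Therefore
\[
(S_1f)(\lambda)\le\ell\|u*\psi\|_1+2\|\psi-\psi_0\|_1\le A_*\sqrt\ell+2\|\psi-\psi_0\|_1 .
\]
The right side does not depend on $f$ and tends to $A_*/\sqrt2$.
\end{proof}

\section{Supporting results: classic MRA}\label{app:classic}

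This appendix proves the stability lemma. The idea is that iterated sumsets of a subset of $[-D,D]$ cannot keep growing geometrically.

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Let $\Omega=\{0\}\cup\{n:|\widehat F(n)|\ge\epsilon\}$, which is symmetric. Put $r(0)=1$, and $r(n)=\widehat G(n)/\widehat F(n)$ for the other $n\in\Omega$. Then $r(-n)=\overline{r(n)}$. After deleting zero frequencies and dividing by the polyspectrum of $F$, the hypothesis gives
\begin{equation}\label{eq:hom}
|r(n_1)\cdots r(n_l)-1|\le\epsilon\qquad\text{whenever }l\le k,\quad n_i\in\Omega,\quad\textstyle\sum_in_i=0 .
\end{equation}

Let $\Omega_j$ be the set of sums of $j$ elements of $\Omega$, with $\Omega_0=\{0\}$. These sets increase with $j$. For $J=\lfloor(k-1)/2\rfloor\ge k/4$ we have $|\Omega_J|\le2JD+1\le kD$. Hence some $j<J$ satisfies
\[
|\Omega_{j+1}|\le(kD)^{4/k}|\Omega_j| .
\]
For each $a\in\Omega_{j+1}$ fix a representation $a=n_1+\dots+n_{j+1}$ with $n_i\in\Omega$, and set $\chi(a)=\prod_ir(n_i)$. By \eqref{eq:hom}, $|\chi(a)|^2\le1+\epsilon$. Define
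\[
V_0(x)=\frac1{|\Omega_j|}\Big(\sum_{b\in\Omega_{j+1}}\chi(b)e^{2\pi ibx}\Big)\overline{\Big(\sum_{a\in\Omega_j}\chi(a)e^{2\pi iax}\Big)},\qquad V=\frac{V_0}{1+\epsilon}.
\]
The Cauchy--Schwarz inequality gives $\|V\|_1\le(|\Omega_{j+1}|/|\Omega_j|)^{1/2}\le(kD)^{2/k}$. Each $\widehat V_0(n)$ is a sum of at most $|\Omega_j|$ terms of modulus at most $(1+\epsilon)/|\Omega_j|$. So $|\widehat V(n)|\le1$ and $|\widehat V(n)-\widehat V_0(n)|\le\epsilon$ for all $n$.

Let $n\in\Omega$. Then $\Omega_j+n\subset\Omega_{j+1}$, and
\[
\widehat V_0(n)\,\overline{r(n)}=\frac1{|\Omega_j|}\sum_{a\in\Omega_j}\chi(a+n)\,\overline{\chi(a)}\,\overline{r(n)} .
\]
Each summand has the form in \eqref{eq:hom}, with $2j+3\le k$ factors. Thus the left side is within $\epsilon$ of $1$, and so is $|r(n)|^2$. It follows that $|\widehat V_0(n)-r(n)|\le2\epsilon/|r(n)|\le3\epsilon$, and hence $|\widehat V(n)-r(n)|\le4\epsilon$. Moreover $\widehat G(n)-r(n)\widehat F(n)$ vanishes for $n\ne0$, and has modulus at most $\epsilon$ for $n=0$. As $|\widehat F(n)|\le1$, the claimed bound holds on $\Omega$.

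If $n\notin\Omega$, then $|\widehat F(n)|<\epsilon$, and the polyspectrum of order two gives $|\widehat G(n)|^2\le2\epsilon^2$. Hence $|\widehat G(n)-\widehat V(n)\widehat F(n)|\le3\epsilon$.
\end{proof}

\end{document}
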